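# Minimax Estimation of Conditional Expectation with Auxiliary Information and Inexact Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auxiliary vector $Z$ recorded only in the training sample can improve the convergence rate for estimating $E(Y\mid U=u_0)$. Xie and Shao showed this with a two-step estimator, assuming that the dimension reduction matrices are estimated at the rate $n^{-1/2}$. We determine how far that assumption can be weakened. Over Hölder classes with bounded designs and a sufficiently smooth link, we find the pointwise minimax rate when the matrix that reduces $Z$ is known to accuracy $\delta$. The matrices that reduce $U$ need only be as accurate as this rate. The lower bound holds for every $\delta$ if $Z$ has at least twice the dimension of the inner index, and that dimension exceeds the number of covariate dimensions saved. The two-step rate is then attainable if and only if $\delta$ is at most of the order of that rate. Beyond a second, polynomially small threshold, no estimator improves on the rate available without $Z$, even if there are only two candidate matrices and the law of $(Z,U)$ is known. Between the thresholds, the optimal rate is attained by smoothing the residuals of a two-step estimator.

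## 1 Introduction

Predicting an outcome $Y$ at a covariate value $u_0$ calls for an estimator of $\psi(u_0)=E(Y\mid U=u_0)$. A training sample often records a further vector $Z$, such as earlier outcomes in a longitudinal study, that will be missing when the prediction is made. Chen (1996) used such a variable to lower the mean squared error of a kernel smoother. Hung, Liu and Lu (2016) used it to improve sufficient dimension reduction (SDR). Xie and Shao (2021) showed that it can improve the convergence rate. Their model is
$$E(Y\mid Z,U)=\varphi(V),\qquad V=C_z^\top Z+C_u^\top U,\qquad C_z^\top Z\perp\!\!\!\perp U\mid C^\top U. \tag{1}$$
They estimate the link $\varphi$ and then regress $\hat\varphi(C_z^\top Z+C_u^\top u_0)$ on $C^\top U$. With a kernel of order $m$, their rate is $n^{-m/(2m+d_1)}$, where $d_1$ is the dimension of $C^\top U$. Ordinary SDR gives $n^{-m/(2m+d_0)}$, where $d_0$ is the dimension of the central subspace of $Y$ given $U$.

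This theory takes as given that the three matrices are estimated at the rate $n^{-1/2}$, as they are under the conditions of Ma and Zhu (2012). One might expect the assumption to be dispensable, since two reductions that fit the data equally well should give nearly the same regression function. In the single-index model, an unknown index costs only a logarithmic factor at a point (Goldenshluger and Lepski, 2008; Lepski and Serdyukova, 2014). The recent multi-index lower bounds of Serdyukova (2026) also show a logarithmic loss. Upper bounds that depend on a first-stage error are known for regression on generated covariates (Mammen, Rothe and Schienle, 2012; Wu et al., 2026), but there the target is itself defined through the unobserved covariate. We know of no earlier lower bound on the cost of learning the matrices in (1).

We show that this cost can be a power of $n$, and can cancel the whole gain from $Z$. Suppose that $C_z$ is known to accuracy $\delta$, and for now that $C_u$ and $C$ are known. Let $\bar d=\dim V>d_0-d_1$ and $\dim Z\ge2\bar d$. In the simplest case, both regression steps have smoothness $m\ge\bar d/2$ and the conditional density of $C_z^\top Z$ is only bounded. Under the design conditions of Section 3, the minimax rate is then
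$$\operatorname{median}\big\{\,n^{-m/(2m+d_1)},\ \ \delta,\ \ n^{-m/(2m+d_0)}\big\}. \tag{2}$$
Theorem 1 gives the rate for every smoothness of that conditional density. In general the middle term is smaller than $\delta$, and we attain it by adding a third step to the estimator.

The reason for the loss is that (1) says nothing about the components of $Z$ that the reduction discards. These can contain a second candidate for $C_z^\top Z$, which satisfies the same conditional independence and has its own link. We couple the two candidates so that they give almost the same value of $E(Y\mid Z,U)$, except when $U$ is close to $u_0$ in all $d_0$ coordinates. Choosing between them is then a $d_0$-dimensional problem.

Section 2 describes the estimator and gives two examples. Section 3 states the upper and lower bounds. The proofs are in the Appendix.

## 2 Methodology

Let $(Y_i,Z_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,U)$, with $Z\in\mathbb R^q$, and let $u_0=0$. We write $|\cdot|$ for the maximum norm and $\|M\|=\sup_{|z|\le1}|M^\top z|$. Put
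$$U=(X,R)\in\mathbb R^{d_1}\times\mathbb R^r,\qquad T=C_z^\top Z\in\mathbb R^{\bar d},\qquad d_0=d_1+r,\qquad \bar d=k+r\le q,$$
where $d_1,r\ge1$ and $k\ge0$. A vector $\rho\in\mathbb R^r$ is identified with $(0,\rho)\in\mathbb R^{\bar d}$.

Suppose that $C_z$ has full column rank and that the columns of $C$ and $C_u$ span the covariate space. By changing coordinates linearly and adding a linear function of $X$ to $Z$, we can arrange that
$$C^\top U=X,\qquad C_u^\top U=R,\qquad C_z=(I,0)^\top. \tag{3}$$
We work in coordinates in which (3) holds only approximately. They may come from preliminary estimators computed on separate data. The error in $C_z$ is at most $\delta$, and the errors in $C$ and $C_u$ are at most $\eta$. Thus $T$ is not observed. Its substitute $\tilde T$ consists of the first $\bar d$ coordinates of $Z$.

Split the sample into three nearly equal parts. A *polynomial* will mean one of degree at most a fixed $N$ in each coordinate. Let $\ell,g,h$ be bandwidths, and put
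$$\mathcal V=[-1,1]^k\times[-2,2]^r,\qquad Q_0=[-g,g]^{d_1}\times[-h,h]^r.$$

*Step 1.* Partition $\mathcal V$ into cubes of side $\ell$. On each cube, use the first part of the sample to fit $Y_i$ by a least squares polynomial in $\tilde V_i=\tilde T_i+R_i$. Let $\tilde\varphi(v)$ be the value at $v$ of the fit from a nearest cube if $v$ is within $2\ell$ of $\mathcal V$, and zero otherwise. Put $\hat\varphi=K_\ell*\tilde\varphi$, where $K_\ell=\ell^{-\bar d}K(\cdot/\ell)$. The kernel $K$ is smooth, is supported in $[-1,1]^{\bar d}$, has integral one, and has vanishing moments of orders $1,\dots,N$.

*Step 2.* For each $\rho$, use the observations in the second part with $|X_i|\le g$ to fit $\hat\varphi(\tilde T_i+\rho)$ by a least squares polynomial in $X_i$. Call the fit $\hat\Psi(x,\rho)$.

*Step 3.* Use the observations in the third part with $U_i\in Q_0$ to fit the residuals $Y_i-\hat\Psi(U_i)$ by a least squares polynomial. With $\omega_i^*$ denoting the weights of this fit at the origin, set
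$$\hat\psi=\hat\Psi(0)+\sum_i\omega_i^*\{Y_i-\hat\Psi(U_i)\}. \tag{4}$$

Undefined fits are set to zero. Steps 1 and 2 are a local polynomial version of the Xie–Shao estimator, with an undersmoothed first stage as in Newey (1994). Step 3 is a form of twicing (Tukey, 1977). It helps because the error that $\delta$ causes in $\hat\Psi$, although of size $\delta$, can be a smooth function of $\rho$. Taking $\hat\Psi=0$ in (4) gives an ordinary local polynomial estimator that ignores $Z$.

**Example 1.** Let $d_1=r=k=1$, as in simulation setting (B) of Xie and Shao, and let $q\ge4$. Suppose that both regression steps have smoothness two. If the conditional density of $T$ is only bounded, (2) is the median of $n^{-2/5}$, $\delta$ and $n^{-1/3}$. If that density also has smoothness two, Theorem 1 gives the following rates.

| accuracy of $C_z$ | minimax rate |
|---|---|
| $\delta\le n^{-2/5}$ | $n^{-2/5}$ |
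| $n^{-2/5}\le\delta\le n^{-3/11}$ | $(\delta/n)^{2/7}$ |
| $n^{-3/11}\le\delta\le1$ | $n^{-4/11}$, attained without $Z$ |

**Example 2.** This example previews the lower bound in the same dimensions. Write $T=(A,W)$. Let $s$ oscillate irregularly at scale $h$, let $\kappa$ be a bump of width $g$, and let $\chi$ be a fixed bump. Tilt the density of $W$ by the factor $1+a\kappa(X)s(W)$, and consider the two regression functions
$$A\pm b\,\chi(A)\,s(W+R).$$
The two copies of $s$ line up at $R=0$, so $\psi(0)$ is a constant times $\pm ab$.

If $T$ is observed, a fixed fraction of the observations is informative about the sign. For most values of $U$, however, the two regression values have nearly the same conditional law. We show that $T$ can be moved by $O(b)$, without changing its law given $U$, so that the second regression value nearly reproduces the first. If $b$ is at most of order $\delta$, this displacement can be stored in two bounded extra components of $Z$.

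## 3 Asymptotic Properties

For $\sigma>0$, let $\|f\|_\sigma$ be the Hölder norm. It bounds all derivatives of order at most $\lceil\sigma\rceil-1$, and the Hölder constants, with exponent $\sigma-\lceil\sigma\rceil+1$, of those of the highest order. Let $\|f\|_0=\sup|f|$. Fix $L\ge1$ and
$$m\ge1,\qquad\alpha\ge0,\qquad\beta\ge\max(1,\bar d/2).$$

**Assumption 1.** $U$ takes values in $[-3,3]^{d_0}$ and has a density between $1/L$ and $L$ there. Also $|Z|\le L$ and $\operatorname{Var}(Y\mid Z,U)\le L$. The density of $V$ is at least $1/L$ on $\mathcal V$.

**Assumption 2.** Model (1) holds, with $\|\varphi\|_\beta\le L$ on $\mathbb R^{\bar d}$. The conditional density $p(t\mid x)$ of $T$ given $C^\top U=x$ vanishes outside $[-1,1]^{\bar d}$. As a function on $\mathbb R^r$ of the last $r$ coordinates of $t$, it has $\alpha$-norm at most $L$.

**Assumption 3.** The function $\Psi(x,\rho)=\int\varphi(t+\rho)p(t\mid x)\,dt$ satisfies $\|\Psi(\cdot,\rho)\|_m\le L$ on $\mathbb R^{d_1}$ for every $\rho$.

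**Assumption 4.** $\|C_z-(I,0)^\top\|\le\delta$. For every $u=(x,\rho)$, both $|C^\top u-x|$ and $|C_u^\top u-\rho|$ are at most $\eta|u|$.

Let $\mathcal P(\delta,\eta)$ be the class of laws satisfying these assumptions. The continuous version of $\psi$ has $\psi(0)=\Psi(0)$. Xie and Shao impose smoothness on the two regression steps and not on $p$, which corresponds to $\alpha=0$. Their bandwidth condition forces the inner smoothness to exceed $\bar d$, so our condition on $\beta$ is weaker.

Define
$$\gamma=\min(\alpha,\beta-1),\qquad \nu=\frac{rm}{2m+d_1},$$
$$\varepsilon_1=n^{-m/(2m+d_1)},\qquad\varepsilon_0=\varepsilon_1^{(\alpha+\beta)/(\alpha+\beta+\nu)},\qquad\delta_*=\varepsilon_0^{1-\gamma/(\alpha+\beta)},$$
and
$$\varepsilon=\varepsilon_n(\delta)=\begin{cases}\varepsilon_1,&0\le\delta\le\varepsilon_1,\\[2pt] (\varepsilon_1^{\gamma}\,\delta^{\nu})^{1/(\gamma+\nu)},&\varepsilon_1\le\delta\le\delta_*,\\[2pt] \varepsilon_0,&\delta_*\le\delta\le1.\end{cases} \tag{5}$$
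For $\alpha=0$ and $\beta=m$, this is (2). We choose $g=\varepsilon^{1/m}$ and $h=(\varepsilon_1/\varepsilon)^{1/\nu}\le1$. Substitution gives
$$n\varepsilon^2g^{d_1}h^r=1,\qquad\text{and}\qquad\varepsilon=\min(h^{\alpha+\beta},\delta h^\gamma)\ \text{ when }\delta\ge\varepsilon_1. \tag{6}$$

Take $N=\lceil m\rceil+\lceil\alpha\rceil+\lceil\beta\rceil$. If $\delta\ge\delta_*$, put $\hat\Psi=0$. Otherwise let $\ell$ be the reciprocal of an integer, with $\Lambda\le\ell/\max(\delta,\varepsilon_1)^{1/\beta}\le2\Lambda$ for a large constant $\Lambda$. In both cases truncate $\hat\psi$ to $[-L,L]$.

The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$, and the generic constant $c>0$, do not depend on $n$, $\delta$, $\eta$ or the law. All statements are for $n$ larger than such a constant.

**Theorem 1.** *Let $0\le\delta\le1$.*

*(i) If $0\le\eta\le L\varepsilon_n(\delta)$, then*
$$\sup_{P\in\mathcal P(\delta,\eta)}E_P\{\hat\psi-\psi(0)\}^2\lesssim\varepsilon_n(\delta)^2.$$
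*For $\delta\ge\delta_*$, the estimator does not use $Z$.*

*(ii) Let $q\ge2\bar d$ and let $L$ be sufficiently large. If $k\ge1$, then*
$$\inf_{\check\psi}\ \sup_{P\in\mathcal P(\delta,0)}E_P\{\check\psi-\psi(0)\}^2\gtrsim\varepsilon_n(\delta)^2,$$
*where the infimum is over all estimators based on $(Y_i,Z_i,U_i)_{i\le n}$. If $k=0$, the same bound holds for $\delta\le\varepsilon_1$ and for $\delta=1$.*

Under the conditions of part (ii) with $k\ge1$, suppose that all three matrices have accuracy $\delta_n$. Then the rate $n^{-m/(2m+d_1)}$ is attainable uniformly over $\mathcal P(\delta_n,\delta_n)$ if and only if
$$\delta_n=O\big(n^{-m/(2m+d_1)}\big).$$
The root-$n$ assumption can therefore be weakened to this one and no further, however large $\alpha$ and $\beta$ are.

Above this threshold, the lower bound comes from only two distributions.

**Theorem 2.** *Let $q=2\bar d$ and let $L$ be sufficiently large. Suppose that $k\ge1$ and $\varepsilon_1\le\delta\le1$, or that $k=0$ and $\delta=1$. There are laws $P_0,P_1\in\mathcal P(\delta,0)$, depending on $n$, with the following properties.*

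*(i) $(Z,U)$ has the same law under $P_0$ and $P_1$, and this law has a Lebesgue density.*

*(ii) Under $P_j$, $C_z=(I,\,j\delta I)^\top$, and $Y-\varphi_j(V)$ is standard normal and independent of $(Z,U)$.*

*(iii) $n\,\mathrm{KL}(P_0,P_1)\le1/2$ and $|\psi_0(0)-\psi_1(0)|\gtrsim\varepsilon_n(\delta)$.*

*(iv) Under each law, the central subspaces of $Y$ given $(Z,U)$, of $T$ given $U$, and of $Y$ given $U$ exist. Their dimensions are $\bar d$, $d_1$ and $d_0$.*

By (i), unlimited further observations of $(Z,U)$ do not help. By (iv), the reductions are identified and their dimensions are correctly specified. For $\delta\ge\delta_*$, the minimax rate is $\varepsilon_0$ when $C_z$ is one of two given matrices, whereas $\varepsilon_1$ is attainable once the correct matrix is revealed.

The designs in Theorem 2 satisfy a nearly exact nonlinear relation among the components of $(Z,U)$, related to the concurvity of Buja, Hastie and Tibshirani (1989). A density bound on the reduced index, such as Assumption 1 here or in Xie and Shao, does not exclude such a relation. With enough smoothness, a density bound before reduction removes the loss.

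**Proposition 1.** *Let (1) hold with $C^\top U=X$, $C_u^\top U=R$ and $C_z=(I,\Theta)^\top$, where $\Theta$ is unknown and $\|C_z\|\le L$. Let $\beta\ge\max(1,q/2)$. Keep the conditions on $U$, $\operatorname{Var}(Y\mid Z,U)$, $\varphi$ and $\Psi$, and replace those on $Z$, $T$ and $V$ by the following two conditions.*

- *Given $U$, the vector $Z$ has a density bounded by $L$ and supported in $[-1,1]^q$.*
- *The vector $V^+=Z+(0,R,0)$, with $R$ in coordinates $k+1,\dots,\bar d$, has density at least $1/L$ on $[-1,1]^q$.*

*Then mean squared error $O(\varepsilon_1^2)$ is attainable uniformly without estimating $\Theta$.*

We close with the limits of these results. They concern uniform risk, so they do not contradict the limit theorem of Xie and Shao for a fixed law with root-$n$ SDR estimators. They also concern a fixed point. The two regression functions in Theorem 2 are $O(n^{-1/2})$ apart in $L_2$, so the example shows no corresponding loss in integrated risk. The estimator uses $\delta$ and the smoothness indices. We have not determined whether (5) is sharp for $q<2\bar d$, or for intermediate $\delta$ when $k=0$.

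## Appendix

Lemmas 1–3 are used for the upper bound, and Lemmas 4 and 5 for the lower bound.

**Lemma 1.** *Let $\xi_i$ be independent copies of $\xi$, whose number is of order $n$. Let $Q$ be a box and $\mu>0$. Suppose that $P(\xi\in Q)\lesssim\mu$, and that $E\{f^2(\xi)1_Q(\xi)\}\gtrsim\mu\sup_Qf^2$ for every polynomial $f$. Then, outside an event of probability $O(e^{-cn\mu})$, the least squares polynomial fit on $Q$ is well defined. Its weights $\omega_i$, at any point of the concentric box five times as large, reproduce polynomials and satisfy*
$$\sum_i|\omega_i|\lesssim1,\qquad\sum_i\omega_i^2\lesssim(n\mu)^{-1}.$$

*Proof.* Rescale $Q$ to a fixed cube and use the monomial basis. The expected Gram matrix has smallest eigenvalue $\gtrsim n\mu$. Each entry of the Gram matrix is a sum of bounded independent variables with total variance $O(n\mu)$. By Bernstein's inequality, outside an event of the stated probability, the Gram matrix has smallest eigenvalue $\gtrsim n\mu$ and $Q$ contains $O(n\mu)$ observations. Each weight is then $O(1/(n\mu))$, and it vanishes unless $\xi_i\in Q$. ∎

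For the upper bound we may assume $\delta\ge\varepsilon_1$, since increasing $\delta$ to $\varepsilon_1$ enlarges the class and changes neither $\varepsilon$ nor $\hat\psi$. Then $\varepsilon\le\delta$, so
$$|\tilde T-T|\le L\delta,\qquad|\tilde V-V|\le4L\delta. \tag{7}$$

Lemma 1 applies in Step 2 with $\mu=g^{d_1}$, and in Step 3 with $\mu=g^{d_1}h^r$. In both cases $n\mu\ge\varepsilon^{-2}$ by (6).

It also applies to each cube $Q$ in Step 1, with $\mu=\ell^{\bar d}$. Indeed, $\delta/\ell\le1/\Lambda$, and the density of $V$ is at most $L$ because $p\le L$. Hence $P(\tilde V\in Q)\lesssim\ell^{\bar d}$. If $\Lambda$ is large and $V$ lies in the concentric cube of half the side, then $\tilde V\in Q$, and $|f(\tilde V)-f(V)|$ is at most a constant times $\Lambda^{-1}\sup_Q|f|$. The second hypothesis of the lemma follows, for large $\Lambda$, from Assumption 1 and the equivalence of norms on polynomials. Since $\beta\ge\bar d/2$,
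$$n\ell^{\bar d}\ge n\varepsilon_1^2=n^{d_1/(2m+d_1)}. \tag{8}$$

Let $\mathcal F$ be generated by all the $U_i$ and by the $Z_i$ in the first part of the sample. By a union bound, the conclusions of Lemma 1 hold for all the fits on an event in $\mathcal F$ of probability $1-o(1/n)$. The complement contributes $o(1/n)$ to the risk of the truncated estimator. We work on this event from now on.

**Lemma 2.** *Let $\varepsilon_1\le\delta<\delta_*$. There is an $\mathcal F$-measurable function $\bar\varphi$ on $\mathbb R^{\bar d}$ with $\|\bar\varphi-\varphi\|_0\lesssim\delta$ and $\|\bar\varphi\|_\beta\lesssim1$. For $v,v'$ within $\ell$ of $\mathcal V$, the difference $\Xi=\hat\varphi-\bar\varphi$ satisfies*
$$|E\{\Xi(v)\Xi(v')\mid\mathcal F\}|\lesssim(n\ell^{\bar d})^{-1}\,1\{|v-v'|\le7\ell\}.$$

*Proof.* Put $e(v)=E\{\tilde\varphi(v)\mid\mathcal F\}-\varphi(v)$ within $2\ell$ of $\mathcal V$, and $e=0$ elsewhere. By (7), $\varphi(V_i)=\varphi(\tilde V_i)+O(\delta)$. Taylor's theorem and Lemma 1 therefore give $\|e\|_0\lesssim\delta+\ell^\beta\lesssim\delta$.

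Set $\bar\varphi=K_\ell*(\varphi+e)$. The first norm bound follows from $\|K_\ell*\varphi-\varphi\|_0\lesssim\ell^\beta$. The second follows from $\|K_\ell*\varphi\|_\beta\lesssim1$ and $\|K_\ell*e\|_\beta\lesssim\ell^{-\beta}\delta\lesssim1$.

Within $\ell$ of $\mathcal V$, $\bar\varphi$ is the conditional mean of $\hat\varphi$. Lemma 1 and Minkowski's inequality bound the conditional variance by $O(1/(n\ell^{\bar d}))$. Values of $\hat\varphi$ at points more than $7\ell$ apart use disjoint sets of cubes, and are therefore conditionally independent. ∎

**Lemma 3.** *On $Q_0$ we have $\hat\Psi=\Psi+\Pi+\mathcal E$, where $\Pi$ is a random polynomial and*
$$\sup_{u\in Q_0}E\{\mathcal E^2(u)\mid\mathcal F\}\lesssim\varepsilon^2.$$

*Proof.* First let $\varepsilon_1\le\delta<\delta_*$, so that $\varepsilon=\delta h^\gamma$. For $i$ in the second part of the sample, write
$$\hat\varphi(\tilde T_i+\rho)=\Psi(C^\top U_i,\rho)+D_i(\rho)+\zeta_i(\rho)+\Xi(\tilde T_i+\rho), \tag{9}$$
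where $\zeta_i(\rho)=\bar\varphi(T_i+\rho)-E\{\bar\varphi(T_i+\rho)\mid\mathcal F\}$ and
$$D_i(\rho)=\big\{\bar\varphi(\tilde T_i+\rho)-\bar\varphi(T_i+\rho)\big\}+\int(\bar\varphi-\varphi)(t)\,p(t-\rho\mid C^\top U_i)\,dt.$$
We apply the weights $\omega_i(x)$ of Step 2 to the four terms of (9).

The first term gives $\Psi(x,\rho)+O(\eta+g^m)=\Psi(x,\rho)+O(\varepsilon)$, by Assumptions 3 and 4.

In $D_i$, the difference in braces has $(\beta-1)$-norm $O(\delta)$ as a function of $\rho$, by (7) and $\|\bar\varphi\|_\beta\lesssim1$. The integral has $\alpha$-norm $O(\delta)$, since derivatives and differences in $\rho$ fall on the compactly supported function $p$. Thus $\|D_i\|_\gamma\lesssim\delta$. On $[-h,h]^r$, $D_i$ is within $O(\delta h^\gamma)=O(\varepsilon)$ of a polynomial $\Pi_i$. Put $\Pi(x,\rho)=\sum_i\omega_i(x)\Pi_i(\rho)$.

The $\zeta_i(\rho)$ are bounded, and given $\mathcal F$ they are independent and centered. Their weighted sum has conditional second moment $O(\sum_i\omega_i^2)=O(\varepsilon^2)$.

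Given $\mathcal F$, the process $\Xi$ is independent of the second part of the sample. The points $\tilde T_i+\rho$ lie within $\ell$ of $\mathcal V$. For $i\ne j$,
$$P(|\tilde T_i-\tilde T_j|\le7\ell\mid\mathcal F)\le P(|T_i-T_j|\le9\ell\mid\mathcal F)\lesssim\ell^{\bar d}.$$
By Lemma 2 and (8), the last weighted sum has conditional second moment at most a constant times
$$\frac1{n\ell^{\bar d}}\Big\{\sum_i\omega_i^2+\ell^{\bar d}\Big(\sum_i|\omega_i|\Big)^2\Big\}\lesssim\varepsilon^2+\frac1n\lesssim\varepsilon^2.$$

Now let $\delta\ge\delta_*$, so that $\hat\Psi=0$ and $\varepsilon=g^m=h^{\alpha+\beta}$. We must approximate $\Psi$ on $Q_0$ by a polynomial within $O(\varepsilon)$. Let $\Delta_y$ denote the forward difference with step $y\in\mathbb R^r$. Then
$$\Delta_y^{\lceil\alpha\rceil+\lceil\beta\rceil}\Psi(x,\rho)=\int(\Delta_y^{\lceil\beta\rceil}\varphi)(t+\rho)\,(\Delta_{-y}^{\lceil\alpha\rceil}p)(t\mid x)\,dt=O(|y|^{\alpha+\beta}).$$
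Whitney's (1957) theorem states that a continuous function on a compact interval, whose $j$th differences there are bounded by $\tau$, is within $c_j\tau$ of a polynomial of degree less than $j$. Using this theorem in $\rho$ and Taylor's theorem in $x$, we see that $\Psi$ is within $O(\varepsilon)$ of a polynomial along every coordinate segment of $Q_0$.

Let $I_i$ be interpolation at $N+1$ equally spaced nodes in coordinate $i$. These operators have bounded norms, so $(\mathrm{id}-I_i)\Psi=O(\varepsilon)$. Telescoping gives $\Psi-I_1\cdots I_{d_0}\Psi=O(\varepsilon)$. ∎

### Proof of Theorem 1(i)

The weights $\omega_i^*$ are $\mathcal F$-measurable and reproduce $\Pi$. Before truncation, (4) therefore gives
$$\hat\psi-\psi(0)=\mathcal E(0)-\sum_i\omega_i^*\mathcal E(U_i)+\sum_i\omega_i^*\{\psi(U_i)-\Psi(U_i)\}+\sum_i\omega_i^*\{Y_i-\psi(U_i)\}.$$
The first two terms have conditional second moments $O(\varepsilon^2)$, by Lemma 3 and Minkowski's inequality. Since $\psi(u)=\int\varphi(t+C_u^\top u)p(t\mid C^\top u)\,dt$, and both $\varphi$ and $\Psi(\cdot,\rho)$ are Lipschitz, the third term is $O(\eta)$. The fourth is conditionally centered, with variance $O(\sum_i\omega_i^{*2})=O(\varepsilon^2)$. ∎

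### Proof of Proposition 1

We have $E(Y\mid Z,U)=\varphi^+(V^+)$, where $\varphi^+=\varphi(C_z^\top\,\cdot\,)$ has bounded $\beta$-norm. Also $E\{\varphi^+(Z)\mid U\}=\Psi(X,0)$. Apply Steps 1 and 2 with $\delta=\varepsilon_1$, with $Z$ in place of both $T$ and $\tilde T$, and with $[-1,1]^q$ in place of $\mathcal V$.

Lemma 2 and (8) hold with $q$ in place of $\bar d$. Decomposition (9) holds at $\rho=0$, with $D_i(0)=E\{(\bar\varphi-\varphi^+)(Z_i)\mid\mathcal F\}=O(\varepsilon_1)$. The other three terms are bounded as before. Hence $\hat\Psi(0)$, truncated to $[-L,L]$, has mean squared error $O(\varepsilon_1^2)$. ∎

We turn to the lower bound. For a function on $\mathbb R^r$ with period one in every coordinate, write $\langle f\rangle=\int_{[0,1]^r}f$.

Fix a smooth periodic function $\phi$ with $|\phi|\le1$. Choose it to vanish near the boundary of the unit cube, to be odd in its first coordinate, and to equal one on some open set. Let $M=\lceil1/h\rceil$. For signs $\xi_j$, $j\in\mathbb Z_M^r$, put
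$$s(w)=\xi_{\lfloor Mw\rfloor}\,\phi(Mw).$$
Signed bumps of this kind are standard in lower bounds for nonlinear functionals (Robins et al., 2009). Here one fixed choice of signs will suffice.

We have $\|s\|_\sigma\lesssim h^{-\sigma}$. Under the uniform law on $[0,1]^r$, $s$ has the same symmetric distribution as $\phi$. Its integral across any cell of side $1/M$, along the first coordinate, is zero.

**Lemma 4.** *There are signs $\xi_j$ and a periodic function $0\le\Gamma\le2$, with $\langle\Gamma^2\rangle\le8h^r$, such that*
$$\big|\big\langle H(s(\cdot+\rho))\,s\big\rangle\big|\le\|H\|_0\,\Gamma(\rho)$$
*for every $\rho$ and every bounded measurable function $H$ on $[-1,1]$.*

*Proof.* Put $\bar\xi=M^{-r}\sum_j\xi_j$ and $c_l=M^{-r}\sum_j\xi_j\xi_{j+l}$. Let $H_e$ and $H_o$ be the even and odd parts of $H$. Substituting $w=(j+z)/M$ and summing over $j$ gives
$$\big\langle H(s(\cdot+\rho))\,s\big\rangle=\int_{[0,1)^r}\phi(z)\Big\{H_e(\phi(z+M\rho))\,\bar\xi+H_o(\phi(z+M\rho))\,c_{\lfloor z+M\rho\rfloor}\Big\}dz.$$
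The inequality therefore holds with $\Gamma(\rho)=|\bar\xi|+\int_{[0,1)^r}|c_{\lfloor z+M\rho\rfloor}|\,dz$. Moreover,
$$\langle\Gamma^2\rangle\le2\bar\xi^2+2M^{-r}\sum_lc_l^2.$$
For independent uniform signs, $E\bar\xi^2=M^{-r}$ and $c_0=1$. For $l\ne0$, $Ec_l^2\le2M^{-r}$, because each $j$ has at most two indices $j'$ with $\{j,j+l\}=\{j',j'+l\}$. Thus $E\langle\Gamma^2\rangle\le8M^{-r}\le8h^r$, and some choice of signs satisfies this bound. ∎

Let $\pi$ be the convolution of $1_{[-1/2,1/2]}$ with a smooth even density that is positive exactly on $(-1/2,1/2)$. Then $\pi$ is smooth, even, positive exactly on $(-1,1)$, and nondecreasing on $(-\infty,0]$. Its integer translates sum to one. Hence $\pi_r(w)=\prod_i\pi(w_i)$ satisfies
$$\int f\pi_r=\langle f\rangle\quad\text{for every bounded periodic }f. \tag{10}$$

The next lemma is related to the $\infty$-transport bounds of García Trillos and Slepčev (2015). Its proof uses the interpolation idea of Moser (1965).

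**Lemma 5.** *Let $\pi_rf_0$ and $\pi_rf_1$ be probability densities, with $f_0,f_1$ continuous on $[-1,1]^r$ and $f_0\ge3/4$. Suppose that $f_1-f_0=\tau s+e$, where $|\tau|\le1/8$ and $\|e\|_0\le1/8$. Then there is a map carrying $\pi_rf_0$ to $\pi_rf_1$ that moves every point by $O(|\tau|h+\|e\|_0)$.*

*Proof.* First consider continuous functions $f,\bar f\ge1/2$ on $[-1,1]$ with $\int\pi f=\int\pi\bar f$. Let $F$ and $\bar F$ be the integrals of $\pi f$ and $\pi\bar f$ from $-1$, and put $\zeta(w)=\int_0^w(\bar f-f)$. Integrate by parts over $[-1,w]$ if $w\le0$, and over $[w,1]$ if $w\ge0$. Since $\pi$ is monotone on the interval used,
$$|\bar F(w)-F(w)|\le2\|\zeta\|_0\,\pi(w).$$
For $0<y<F(1)$ and $0\le t\le1$, let $w_t$ solve $(1-t)F(w_t)+t\bar F(w_t)=y$. Implicit differentiation gives $|dw_t/dt|\le4\|\zeta\|_0$. So the increasing map from $\pi f$ to $\pi\bar f$ moves points by at most $4\|\zeta\|_0$.

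In dimension $r$, let $e_i$ be the average of $e$ over $w_{i+1},\dots,w_r$ under the product of the densities $\pi$. Then $e_r=e$, and $e_0=0$ by (10). Consider the sequence
$$f_0,\quad f_0+\tau s,\quad f_0+\tau s+e_1,\quad\dots,\quad f_0+\tau s+e_r=f_1.$$
Every member is at least $1/2$. The first increment has $\pi$-integral zero along coordinate 1, and its primitive in that coordinate is bounded by $|\tau|h$. The increment $e_i-e_{i-1}$ has $\pi$-integral zero along coordinate $i$, and its primitive in that coordinate is bounded by $2\|e\|_0$. Apply the one-dimensional result on every line in the relevant direction, and compose the $r+1$ maps. ∎

These maps are compositions of quantile transforms, so they depend measurably on any parameters on which $f_0$, $\tau$ and $e$ depend measurably.

### Proof of Theorem 2

Let $U$ be uniform on $[-3,3]^{d_0}$. Put $\kappa(x)=\kappa_0(x/g)$, where $\kappa_0$ is smooth, is supported in $[-1,1]^{d_1}$, and satisfies $0\le\kappa_0\le\kappa_0(0)=1$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(-1,1)$. Let $\lambda$ be smooth and compactly supported, with $\lambda(y)=y$ on $[-1,1]$. Finally, let $\theta\in(0,1)$ be a small constant. The implied constants below do not depend on $\theta$.

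**The two models.** First take $k=1$. Put $(a_0,b_0)=(a,b)$, with the following choices.

| | condition | $a$ | $b$ | $(a_1,b_1)$ |
|---|---|---|---|---|
| Case I | $\alpha\le\beta-1$ | $\theta h^\alpha$ | $\theta\min(h^\beta,\delta)$ | $(a,-b)$ |
| Case II | $\alpha>\beta-1$ | $\theta\min(h^\alpha,\delta/h)$ | $\theta h^\beta$ | $(-a,b)$ |

In both cases $ab=\theta^2\varepsilon$, by (6). For $j=0,1$, define
$$\varphi_j(y,w)=\lambda(y)+b_j\chi(y)s(w),\qquad p_j(y,w\mid x)=\tfrac12\,1\{|y|\le1\}\,\pi_r(w)\{1+a_j\kappa(x)s(w)\}.$$
By (10), $p_j$ is a density. With $\bar\chi=\frac12\int\chi$,
$$\Psi_j(x,\rho)=(-1)^j\,\theta^2\varepsilon\,\bar\chi\,\kappa(x)\,\big\langle s(\cdot+\rho)\,s\big\rangle. \tag{11}$$
The smoothness conditions of Assumptions 2 and 3 hold for large $L$, because $a\le h^\alpha$, $b\le h^\beta$ and $\varepsilon=g^m$.

**Matching the regression values.** Fix $U=(x,\rho)$ and write $\kappa=\kappa(x)$. Let $T_j=(A_j,W_j)$ have density $p_j(\cdot\mid x)$, and put $S_j=\varphi_j(T_j+\rho)$. We construct a coupling for which
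$$|S_0-S_1|\lesssim ab\,\kappa(x)\Gamma(\rho),\qquad |T_0-T_1|\le\delta. \tag{12}$$

For small $|z|$, let $G(\cdot,z)$ be the inverse of the increasing bijection $y\mapsto y+z\chi(y)$ of $[-1,1]$. The function $G$ is smooth, with $G(y,z)=y+O(|z|)$. Its derivative $J=\partial_yG$ equals $1+O(|z|)$. The pair $(S_j,W_j)$ has density
$$\tfrac12\,\pi_r(w)\{1+a_j\kappa s(w)\}\,J\big(y,b_js(w+\rho)\big),\qquad |y|\le1. \tag{13}$$
By (10) and $\langle s\rangle=0$, the distribution function of $S_j$ is
$$F_j(y)=\tfrac12+\tfrac12\big\langle G(y,b_js)\big\rangle+\tfrac12a_j\kappa\,\big\langle\{G(y,b_js(\cdot+\rho))-y\}\,s\big\rangle.$$
The second term does not depend on $j$, because $s$ has a symmetric distribution. The third is $O(ab\kappa\Gamma(\rho))$ uniformly in $y$, by Lemma 4. For small $\theta$, both $F_j$ have derivative at least $1/4$ on $[-1,1]$. Thus the choice $S_1=F_1^{-1}(F_0(S_0))$ gives the first bound in (12). In particular, $|S_0-S_1|\lesssim ab$.

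**Bounding the displacement.** Condition also on $S_0$, which is the same as conditioning on $S_1$. By (13), the required conditional density of $W_j$ is $\pi_rf_j$, where
$$f_j=\frac{(1+a_j\kappa s)\,J_j}{\langle J_j\rangle+a_j\kappa\langle(J_j-1)s\rangle},\qquad J_j(w)=J\big(S_j,b_js(w+\rho)\big).$$
Here $J_j=1+O(b)$, and the denominator is $\langle J_j\rangle+O(ab)$. For small $\theta$, we couple $W_0$ and $W_1$ by Lemma 5 as follows, and then recover
$$A_j=G\big(S_j,b_js(W_j+\rho)\big).$$

In Case I, $f_j=1+a\kappa s+O(b)$ for both $j$. Lemma 5 with $\tau=0$ gives $|W_0-W_1|\lesssim b$. Also $A_j=S_j+O(b)$. Therefore $|T_0-T_1|\lesssim b\le\theta\delta$.

In Case II, $b_0=b_1$, so $J_1-J_0=O(|S_1-S_0|)=O(ab)$. It follows that $f_1-f_0=-2a\kappa s+O(ab)$. Since $b\le h$, Lemma 5 gives $|W_0-W_1|\lesssim ah$. Moreover,
$$|A_0-A_1|\lesssim|S_0-S_1|+bh^{-1}|W_0-W_1|\lesssim ab.$$
Therefore $|T_0-T_1|\lesssim ah\le\theta\delta$.

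This proves (12) for small $\theta$. The coupling depends on $\rho$, but each $T_j$ has exactly the density $p_j(\cdot\mid x)$ given $U=(x,\rho)$. Hence $T_j\perp\!\!\!\perp U\mid X$ for both $j$.

**Other values of $k$.** For $k>1$, insert $k-1$ further coordinates after $A_j$. Take them to be common to $T_0$ and $T_1$, uniform on $[-1,1]$, and independent of each other and of everything else. Add $\sum_{i=2}^k\lambda(y_i)^3$ to both links, where $y_i$ denotes these coordinates. Then (11) and (12) are unchanged.

For $k=0$ and $\delta=1$, take $a=\theta h^\alpha$ and $b=\theta h^\beta$, so that again $ab=\theta^2\varepsilon$. Put
$$T_j=W_j,\qquad\varphi_j=bs,\qquad p_j=\pi_r\{1+(-1)^ja\kappa s\}.$$
Then (11) holds with $\bar\chi=1$. Applying Lemma 4 to indicator functions gives $\|F_0-F_1\|_0\le2a\kappa\Gamma(\rho)$.

The Lipschitz function $\phi$ takes both values $1$ and $-1$ on a set of positive measure of lines parallel to the first axis. Consequently
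$$P(y<S_j<y'\mid U)\gtrsim(y'-y)/b\qquad\text{for }-b\le y<y'\le b.$$
The quantile coupling of $S_0$ and $S_1$ therefore satisfies the first bound in (12). Draw each $T_j$ from its conditional law given $(S_j,U)$. Trivially $|T_0-T_1|\le2=2\delta$.

**The observed variables.** To obtain a Lebesgue density, let $\sigma=\theta n^{-1/2}\le\theta\delta$. Draw a point uniformly from the cube of radius $\sigma$ about $T_1$. Then draw $T_1'$ from $p_1(\cdot\mid X)$, conditioned on the cube of radius $\sigma$ about that point. This is a Gibbs update, so $T_1'$ again has density $p_1(\cdot\mid X)$ given $U$. It satisfies $|T_1'-T_1|\le2\sigma$, and it has a conditional density given $(T_0,U)$. Set
$$Z=\big(T_0,\ (T_1'-T_0)/\delta\big).$$
Then $|Z|\le4$, and $(Z,U)$ has a Lebesgue density. With $C_z=(I,j\delta I)^\top$, the vector $C_z^\top Z$ equals $T_0$ for $j=0$ and $T_1'$ for $j=1$.

Under $P_j$, let $Y$ be $\varphi_j(C_z^\top Z+R)$ plus independent standard normal noise. In both models $R$ is independent of $C_z^\top Z$, so $V$ has density $2^{-k}6^{-r}$ on $\mathcal V$. Thus $P_j\in\mathcal P(\delta,0)$, and (i) and (ii) hold.

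Since $\varphi_1$ is Lipschitz, (12), Lemma 4 and (6) give
$$n\,\mathrm{KL}(P_0,P_1)=\frac n2E\big\{\varphi_0(T_0+R)-\varphi_1(T_1'+R)\big\}^2\lesssim na^2b^2g^{d_1}h^r+n\sigma^2=\theta^4+\theta^2.$$
Fix $\theta$ small enough that the left side is at most $1/2$. By (11),
$$|\psi_0(0)-\psi_1(0)|=2\theta^2\bar\chi\langle\phi^2\rangle\,\varepsilon.$$
This proves (iii).

**The central subspaces.** Suppose that a random vector $\xi$ has a Lebesgue density, that $f$ is smooth, and that $f(\xi)$ is almost surely a function of $B^\top\xi$. Then $\nabla f(\xi)$ lies almost surely in the column space of $B$. This follows from Fubini's theorem, because on each fibre of $B^\top$ the gradient along the fibre vanishes almost everywhere on a level set of $f$.

Apply this observation to the three conditional means
$$E(Y\mid Z,U)=\varphi_j(V),\qquad E\{s(W)\mid U\}=\pm a\langle\phi^2\rangle\kappa(X),\qquad E(Y\mid U)=\Psi_j(U),$$
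where $W$ denotes the last $r$ coordinates of $T$. The gradients of $s$ span $\mathbb R^r$, and those of $\kappa$ span $\mathbb R^{d_1}$, because these functions consist of separated, compactly supported bumps. Using also the points near which $s$ vanishes, we see that the gradients of $\varphi_j$ on $\mathcal V$ span $\mathbb R^{\bar d}$.

Finally, $\langle s(\cdot+\rho)s\rangle<\langle s^2\rangle$ for small $\rho\ne0$. Together with the compact support of $\kappa$, this shows that $\Psi_j$ is not constant along any line through the origin in $[-3,3]^{d_0}$. Its gradients therefore span $\mathbb R^{d_0}$.

In the three problems, every dimension reduction subspace thus contains the one given by $V$, $X$ and $U$, respectively. These reductions are themselves sufficient, which proves (iv). ∎

### Proof of Theorem 1(ii)

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If $n\,\mathrm{KL}(P_0,P_1)\le1/2$, then every estimator has mean squared error at least $c\,|\psi_0(0)-\psi_1(0)|^2$ under one of the two laws. For the values $\delta>\varepsilon_1$ covered by the statement, apply this to Theorem 2. If $q>2\bar d$, first append independent uniform coordinates to $Z$.

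For $\delta\le\varepsilon_1$, the usual one-bump argument suffices. Let $U$ be uniform and let $Z=(T,0)$. Take the first $k$ coordinates of $T$ to be uniform on $[-1,1]^k$ and independent of $U$ and of the last $r$ coordinates. Give the last $r$ coordinates the conditional density
$$\pi_r(w)\{1\pm\theta\varepsilon_1\kappa(x)w_1\}.$$
Use the link $\lambda(w_1)$ and standard normal noise in both models. Both laws belong to $\mathcal P(0,0)$. They satisfy $n\,\mathrm{KL}\lesssim n\theta^2\varepsilon_1^2g^{d_1}=\theta^2$, and their targets are $\pm\theta\varepsilon_1\int w^2\pi(w)\,dw$. Taking $\theta$ small completes the proof. ∎
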